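# Wage Controls and the Identification of Reallocation Effects in Price-Exposure Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the labor model behind price-exposure designs, a commodity price reaches other sectors through the local wage. This paper asks what can be learned by holding that wage fixed. The wage is a collider, even conditional on total employment and productivity in the observed sectors. I show that one more observed variable removes the bias: the employment-weighted elasticity of labor demand. The result needs no linearization and allows unrestricted heterogeneity in labor supply and outcomes. When regional supply curves cross, every valid control must reveal this variable. I then derive the sharp identified set for the effect of reallocating workers across sectors at a fixed wage. For nondegenerate outcomes, the set is a point exactly when the reallocation preserves the demand elasticity, so two commodity prices are generically too few and three are enough. Otherwise, technology parameters bound the bias. With $M$ local factor markets, a control that is always valid generically requires $(M+1)(M+2)/2$ prices. Finally, I construct design-based confidence intervals.

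## 1 Introduction

Many studies of local economic activity interact a region's fixed exposure to a commodity with its world price:

$$Z_{it}=A_i\times P_t .$$

Moreno-Louzada, Figueira and Picchetti (2025), hereafter MFP, derive this design from a multi-sector labor model. They show that its estimand mixes the effect of the focal sector with the effects of other sectors, even when prices are independent. Those sectors are often informal or illegal and cannot be measured. MFP therefore propose a sensitivity analysis in which the researcher postulates a range for the contamination.

Their model suggests another route. Given other prices, a commodity price reaches the unobserved sectors only through the local wage. Can one control for the wage? The usual answer is that it is an outcome, and hence a bad control (Angrist and Pischke, 2009). That answer does not say how large the bias is or whether anything removes it. This paper settles both questions in the exact, nonlinear version of the model.

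The first contribution is a characterization of all valid wage controls. Regions with the same wage and employment have supply curves through the same point, so they may seem comparable. However, a region is observed at that point with probability proportional to the sum of its supply and demand elasticities. Prices change the demand elasticity by changing the sectoral mix, and so they change which regions are observed. Conditioning on the demand elasticity removes this selection, and no coarser control does when supply curves cross (Theorem 1).

Second, I derive the sharp identified set for the effect of moving workers across sectors at a fixed wage (Theorem 2). This gives a necessary and sufficient condition for point identification by any method. For example, the effect of drawing workers into gold mining from other observed sectors can be point identified if and only if the demand elasticity of gold mining lies in the range of theirs. When point identification fails, the bias has an explicit bound with no free sensitivity parameter.

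Third, I allow $M$ local factor markets. The control must then include the matrix of demand slopes, and price variation generically survives only with $\binom{M+2}{2}$ observed sectors (Theorem 3). Finally, I give confidence intervals that allow serially dependent prices and arbitrary dependence across regions (Theorem 4).

The analysis relates first to work on control variables. Imbens and Newey (2009) construct a control when the first stage is monotone in a scalar unobservable. Kasy (2011) shows that control functions require restrictions on the dimension of heterogeneity, and Blundell and Matzkin (2014) characterize when simultaneous systems admit them. Here supply heterogeneity is infinite-dimensional. A control exists because the demand curve is observed and has more shifters than the two features, level and slope, that govern selection.

The underlying mechanism has precedents. Slope weighting at the crossings of random curves goes back to Kac and Slepian (1959). Jacobian terms break graphical independence rules in feedback systems (Spirtes, 1995), and a related conditioning problem underlies the correction in Hoderlein, Holzmann, Kasy and Meister (2017). Mountjoy (2022) uses offsetting movements of two instruments to isolate one margin of choice. Munro, Kuang and Wager (2025) separate direct from price-mediated effects using randomization within a market, which a commodity price does not provide.

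A second strand studies bounds under selection. My bounds have the trimming form of Lee (2009) and of the marginal sensitivity model (Tan, 2006; Dorn and Guo, 2023), and the estimator adapts the quantile scores of Dorn, Guo and Kallus (2022). In the sensitivity model, the researcher assumes a bound on selection. Here market clearing implies one, and sharpness requires constructing supply curves that reproduce the data at every price vector. The sampling framework for inference follows Adão, Kolesár and Morales (2019) and Borusyak and Hull (2023).

Section 2 sets out the model and Section 3 the identification results. Section 4 treats inference, Section 5 gives magnitudes, and Section 6 concludes.

### 1.1 Wage Channels in the Applied Literature

**Dube and Vargas (2013).** This study contrasts coffee with oil to separate the opportunity cost of violence, which works through wages, from the return to appropriation. The contrast relies on different labor intensities. In the model below, such a difference generally prevents point identification of the effect of moving workers between the two sectors at a fixed wage.

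**Sviatschi (2022).** This study of coca adds exposure to five other commodity prices as controls. With sectoral employment data, such prices have a further use: they can offset the wage effect of the focal price.

## 2 Economic Model

I use MFP's model without linearizing it. Region and period subscripts are omitted until Section 4.

**Observed sectors.** The researcher sees the log wage $w$, and the log prices $p_s$ and employment $L_s$ of sectors $s=1,\dots,K$, where $K\ge2$. Labor demand is MFP's equation (3):

$$L_s=a_s\exp(b_sp_s-e_sw). \tag{1}$$

Here $b_s=(\sigma_s-1)\delta_s$ and $e_s=\sigma_s\delta_s$, with $\delta_s=[1+(\sigma_s-1)(1-\theta_s)]^{-1}$. The parameter $\theta_s\in(0,1)$ is the labor exponent in production, and $\sigma_s>1$ is the elasticity of substitution. I treat $b_s$ and $e_s$ as known. The shifter $a_s>0$ collects endowments, capital and current productivity, and can be recovered from (1).

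**Residual supply.** The labor available to the observed sectors is total supply less the demand of all other sectors. In MFP it is

$$R(w)=\Big[v\exp(\phi w)-\sum_{j\text{ unobserved}}a_j\exp(-e_jw)\Big]_+ , \tag{2}$$

where $a_j$ absorbs the price of sector $j$. I allow any *admissible* curve. This means that $R:\mathbb R\to[0,\infty)$ is continuous, nondecreasing and not identically zero, and is piecewise $C^1$ with $R'>0$ on $\{R>0\}$.

**Equilibrium.** Let $D(p,w)=\sum_s a_s\exp(b_sp_s-e_sw)$. The wage solves $D(p,w)=R(w)$. A unique solution exists because $D$ decreases strictly from $\infty$ to $0$. Define

$$\ell=\sum_sL_s,\qquad x_s=\frac{L_s}{\ell},\qquad m(x)=\sum_se_sx_s,\qquad \epsilon(w)=\frac{R'(w)}{R(w)} .$$

The shares $x$ lie in the open simplex $\Delta$. The demand elasticity $m$ is observed, and the supply elasticity $\epsilon$ is not. Given $a$, the vector $O=(w,\ell,x)$ carries the same information as $(p,w)$, since

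$$p_s(O)=\frac{\ln(\ell x_s/a_s)+e_sw}{b_s}. \tag{3}$$

**Proposition 1 (Equilibrium density).** *Fix $a$ and $R$, and let $p$ have density $f$. Put $g(o)=f(p(o))/\prod_sb_sx_s$. Then $(w,x_1,\dots,x_{K-1})$ has density*

$$g\big(w,R(w),x\big)\,\big[\epsilon(w)+m(x)\big] \tag{4}$$

*on $\{R>0\}\times\Delta$.*

**Proof:** In Appendix A.

*Remark 1 (The weight).* The term $\epsilon+m$ is MFP's denominator $\lambda_i$, evaluated at current shares and multiplied by the ratio of total to observed employment. Where it is large, the wage responds little to prices, so more price vectors place the wage in a given small interval.

*Remark 2 (Demand parameters).* If $a$ is independent of $p$ and the logs are integrable, then $\mathbb E[\ln L_s\mid p]=\text{const}+b_sp_s-e_s\mathbb E[w\mid p]$. The wage increases strictly in every other observed price, so this equation identifies $(b_s,e_s)$.

## 3 Potential Outcomes Framework and Causal Interpretation

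A region-period has an unobserved type $U$, drawn from a distribution on a standard Borel space. This section conditions throughout on $a$ and on predetermined covariates, such as past prices.

**Assumption 1 (Potential outcomes).** *The type measurably determines an admissible supply curve $R_U$ and a potential outcome function $y_U(w,L)$. The observed outcome is $Y=y_U(w,L)$.*

I write $y_U(o)$ for $y_U(w,\ell x)$. Given the type, observed outputs are functions of $L$ and unobserved outputs are functions of $w$. Assumption 1 therefore includes MFP's linear outcome model. It also allows interactions and direct wage effects.

**Assumption 2 (Price exogeneity).** *The vector $p$ is independent of $U$ and has a positive density $f$ on $\mathbb R^K$.*

Observed prices may co-move. Unobserved prices are part of $U$, so they must be conditionally independent of $p$. The assumption thus isolates MFP's general-equilibrium channel.

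### 3.1 Valid Wage Controls

For a fixed, nonrandom $w$, let $\Pi(\cdot\mid w,\ell)$ be the distribution of $U$ given $R_U(w)=\ell$. It describes the types whose supply curves pass through $(w,\ell)$. Let $\bar\epsilon(w,\ell)$ be their mean supply elasticity.

**Proposition 2 (Selection).** *Under Assumptions 1 and 2, almost surely $\bar\epsilon<\infty$ and*

$$\mathbb P(dU\mid O)=\frac{\epsilon_U(w)+m(x)}{\bar\epsilon(w,\ell)+m(x)}\;\Pi(dU\mid w,\ell). \tag{5}$$

**Proof:** In Appendix B.1.

A *wage control* is a pair $(w,C)$, where $C$ is a measurable function of $O$. It is *valid* if $p$ and $U$ are independent given $(w,C)$. Say that *supply curves cross* if $\epsilon_U(w)$ is nondegenerate under $\Pi(\cdot\mid w,\ell)$ for almost every observed $(w,\ell)$.

**Theorem 1 (Valid controls).** *Under Assumptions 1 and 2, $(w,\ell,m)$ is valid. If supply curves cross, then $(w,C)$ is valid if and only if $\ell$ and $m$ are almost surely functions of $(w,C)$.*

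**Proof:** In Appendix B.1.

*Example 1.* In (2), take one unobserved sector with $a_0$ uniform on $\{1,2\}$, and let $\ln v$ be an independent standard normal. Both values of $a_0$ occur at every $(w,\ell)$, and

$$\epsilon=\phi+(\phi+e_0)\,a_0\exp(-e_0w)/\ell .$$

Supply curves therefore cross even with a common $\phi$. Now let $Y=\mathbb 1\{a_0=1\}$, so that neither the wage nor employment affects the outcome. By (5), $\mathbb E[Y\mid O]$ increases strictly in $m$. A comparison that holds $a$, $w$ and $\ell$ fixed finds a spurious gain from moving workers to the sector with more elastic demand.

### 3.2 Reallocation Effects

At a fixed wage, a change in $\ell$ takes a region off its supply curve, where its outcomes are never observed. The fixed-wage effects that the data can inform are therefore changes in shares.

A *reallocation* is a $C^1$ diffeomorphism $\tau$ of $\Delta$. Write $O^\tau=(w,\ell,\tau(x))$ and $m^\tau=m(\tau(x))$. Assume that $Y$ and $y_U(O^\tau)$ are integrable, and define

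$$\beta(\tau)=\mathbb E\big[y_U(O^\tau)-Y\big].$$

This is an equilibrium effect. Local taxes and subsidies that shift each $p_s$ by $\ln(\tau_s(x)/x_s)/b_s$ implement $\tau$ and leave the wage and all unobserved sectors unchanged. A useful family is

$$\tau(x)=x+(x_1\cdots x_K)\,d,\qquad \sum_sd_s=0,\quad \max_s|d_s|<1. \tag{6}$$

Let $\mu(o)=\mathbb E[Y\mid O=o]$. A fully flexible regression that controls for the wage and employment recovers

$$\beta^W(\tau)=\mathbb E[\mu(O^\tau)-Y].$$

To describe its bias, define

$$V=\frac{m}{m+\epsilon},\qquad \alpha(o)=\frac{m}{m+\bar\epsilon},\qquad \alpha^\tau=\alpha(o^\tau),\qquad k(o)=\frac{\alpha-\alpha^\tau}{\alpha^\tau(1-\alpha^\tau)} .$$

The variable $V\in(0,1)$ is the pass-through to the wage of a uniform rise in the observed sectors' willingness to pay for labor. By (5), $\alpha(o)=\mathbb E[V\mid O=o]$.

**Proposition 3 (Collider bias).** *Let $c(o)=\mathrm{Cov}(Y,V\mid O=o)$. Under Assumptions 1 and 2, for almost every $o$,*

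$$\mathbb E[y_U(o^\tau)\mid O=o]-\mu(o^\tau)=k(o)\,c(o^\tau). \tag{7}$$

*Hence $\beta(\tau)=\beta^W(\tau)+\mathbb E[k(O)c(O^\tau)]$.*

**Proof:** In Appendix B.2.

The covariance is unobserved, but the data restrict it. Let $F(u,\ell)=\mathbb P(R_U(u)\le\ell)$. Market clearing gives

$$\mathbb P(w\ge u\mid p)=F\big(u,D(p,u)\big). \tag{8}$$

Thus $F$ is identified. Conversely, two populations with the same $F$ and $f$ have the same distribution of $O$.

**Assumption 3 (Smooth heterogeneity).** *$F$ is $C^1$ on $\mathbb R\times(0,\infty)$, with $F_\ell>0>F_w$.*

Example 1 satisfies this assumption. Under it, $\bar\epsilon=-F_w/(\ell F_\ell)$, as shown in Appendix B.3, so $\alpha$ and $k$ are identified.

Let $Q(\cdot\mid o)$ be the conditional quantile function of $Y$, and set

$$G(t\mid o)=\int_0^t[\mu(o)-Q(u\mid o)]\,du\ \ge 0 .$$

With $k^\pm=\max\{\pm k(O),0\}$, define

$$\underline B=\mathbb E\big[k^+G(\alpha^\tau\mid O^\tau)+k^-G(1-\alpha^\tau\mid O^\tau)\big],$$

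$$\overline B=\mathbb E\big[k^+G(1-\alpha^\tau\mid O^\tau)+k^-G(\alpha^\tau\mid O^\tau)\big].$$

The *identified set* collects the values of $\beta(\tau)$ over all populations that satisfy Assumptions 1 and 2 and generate the observed distribution of $(O,Y)$.

**Theorem 2 (Sharp identified set).** *Let Assumptions 1 and 2 hold.*

*(i) Under Assumption 3, the identified set is an interval with closure*

$$\big[\,\beta^W(\tau)-\underline B,\ \ \beta^W(\tau)+\overline B\,\big].$$

*(ii) Suppose $Y$ is almost surely nondegenerate given $O$, and that either Assumption 3 holds or supply curves cross. Then $\beta(\tau)$ is point identified if and only if*

$$m(\tau(x))=m(x)\quad\text{for all }x\in\Delta .$$

*When supply curves cross, this equivalence holds even if the distribution of $R_U$ is known.*

**Proof:** In Appendix B.3.

The last statement shows that the failure of identification does not depend on unusual supply curves. It occurs in Example 1, which has MFP's functional form.

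**Corollary 1 (Number of prices).** *Under the conditions of Theorem 2(ii), consider reallocations other than the identity.*

*(i) If $K=2$ and $e_1\ne e_2$, none has a point-identified effect.*

*(ii) If $K\ge3$, some do. They include (6) whenever $\sum_se_sd_s=0$.*

*(iii) A point-identified reallocation that expands only sector $q$ exists if and only if $\min_{s\ne q}e_s\le e_q\le\max_{s\ne q}e_s$.*

**Proof:** In Appendix B.4.

Each of the three prices has a role. The first moves the focal sector, the second restores the level of labor demand, and the third restores its slope. A first-order approximation fixes the slope at its baseline value, so it cannot reveal the last requirement.

#### 3.2.1 Sensitivity Analysis

The bias can also be bounded without estimating $F$.

**Corollary 2 (Bounds from technology).** *Let Assumptions 1 and 2 hold, and put $\rho=|\ln(m/m^\tau)|$. The absolute value of (7) is at most*

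$$\mathrm{sd}(Y\mid O=o^\tau)\,\sinh(\rho/2).$$

*If $Y\in[0,1]$, it is also at most $|\alpha-\alpha^\tau|\le\tanh(\rho/4)$.*

**Proof:** In Appendix B.4.

For the estimand $\beta^W$, these bounds play the role of MFP's postulated contamination range. They hold whatever the number and size of the unobserved sectors.

### 3.3 Several Factor Markets

Now let $w\in\mathbb R^M$ contain the log prices of $M$ local factors, such as skilled and unskilled labor. With a Cobb–Douglas bundle of factors, sector $s$ pays $\eta_{sj}\pi_s$ to factor $j$, where

$$\pi_s=a_s\exp(b_sp_s-\eta_s^\top w).$$

Assume that the known vectors $\eta_s\in(0,\infty)^M$ span $\mathbb R^M$. The level and slope of observed factor demand, in value terms, are

$$D=\sum_s\pi_s\eta_s,\qquad J=\sum_s\pi_s\eta_s\eta_s^\top .$$

The value of residual supply is a $C^1$ map $R_U:\mathbb R^M\to\mathbb R^M$ with symmetric positive semidefinite Jacobian $S_U(w)$. Isoelastic supply net of unobserved Cobb–Douglas sectors has this property. Assume that $D=R_U(w)$ has a solution for every $p$, and maintain Assumption 2. The observed state is now $O=(w,\pi)$.

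**Theorem 3 (Several markets).**

*(i) The control $(w,D,J)$ is valid. Any wage control that is valid in all such populations determines $(D,J)$, up to null sets.*

*(ii) If $K\ge\binom{M+2}{2}$, the distribution of $p$ given $(w,D,J)$ is almost surely atomless. If $K<\binom{M+2}{2}$, then $(w,D,J)$ determines $p$ for almost every $(\eta_1,\dots,\eta_K)$.*

*(iii) At two states with the same $(w,D)$ and slopes $J$ and $\tilde J$, the conditional distributions of $U$ differ in total variation by at most*

$$\tanh\Big(\tfrac14\sum_{j=1}^M|\ln\gamma_j|\Big),$$

*where $\gamma_1,\dots,\gamma_M$ are the eigenvalues of $\tilde J^{-1}J$.*

**Proof:** In Appendix B.5.

Two factor markets thus call for six prices, and three call for ten. With fewer prices, part (iii) bounds the collider bias for any outcome in $[0,1]$.

## 4 Estimation and Inference

Return to one labor market and a panel of $N$ regions and $T$ periods. As in MFP, uncertainty now comes from prices. Let $\mathcal G_t$ contain all prices before $t$, and all types and shifters $a$ up to and including $t$.

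**Assumption 4 (Price process).** *Given $\mathcal G_t$, the vector $p_t$ has a known positive density $f_t$.*

The target is

$$\beta_{NT}=\frac1{NT}\sum_{i,t}\beta_{it},\qquad \beta_{it}=\mathbb E\big[y_{U_{it}}(O_{it}^\tau)-Y_{it}\mid\mathcal G_t\big].$$

For each observation, set $x^-=\tau^{-1}(x)$ and $p_s^-=p_{st}+\ln(x_s^-/x_s)/b_s$. Define

$$\Lambda=\frac{f_t(p^-)}{f_t(p_t)}\,\big|\det\nabla\tau^{-1}(x)\big|\prod_s\frac{x_s}{x_s^-},\qquad \gamma=\frac{m(x^-)}{m(x)} .$$

Choose $\mathcal G_t$-measurable functions $h^\pm$ with $h^\pm(O^\tau)$ integrable, for example by fitting them to earlier periods. Form the scores

$$\psi^+=h^+(O^\tau)-Y+\Lambda\max\big\{Y-h^+(O),\ \gamma\,(Y-h^+(O))\big\},$$

$$\psi^-=h^-(O^\tau)-Y+\Lambda\min\big\{Y-h^-(O),\ \gamma\,(Y-h^-(O))\big\}.$$

**Proposition 4 (Scores).** *(i) Under Assumptions 1 and 4,*

$$\mathbb E[\psi_{it}^-\mid\mathcal G_t]\le\beta_{it}\le\mathbb E[\psi_{it}^+\mid\mathcal G_t],$$

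*with equality on both sides if $\tau$ preserves $m$.*

*(ii) In the setting of Theorem 2(i), let $h^+(o)=Q(1-\alpha(o)\mid o)$ where $\gamma\ge1$ and $h^+(o)=Q(\alpha(o)\mid o)$ elsewhere. Define $h^-$ with the cases reversed. If $h^\pm(O^\tau)$ are integrable, then $\mathbb E\psi^-$ and $\mathbb E\psi^+$ are the sharp endpoints.*

**Proof:** In Appendix C.

Neither $\Lambda$ nor $\gamma$ involves the wage. If $f_t$ and $h^\pm$ use only prices and employment, the procedure holds the wage fixed without wage data.

Let $\bar\psi_t^\pm=N^{-1}\sum_i\psi_{it}^\pm$, and let $\hat\beta^\pm$ and $\hat s^\pm$ be the sample mean and standard deviation of this time series. As in MFP's variance estimator, regions are aggregated before squaring.

**Theorem 4 (Coverage).** *Let Assumptions 1 and 4 hold, and let $T\to\infty$ with $N$ fixed or growing. Suppose that the fourth moments of $\bar\psi_t^\pm$ are uniformly bounded, and that $T^{-1}\sum_t\mathbb V(\bar\psi_t^\pm\mid\mathcal G_t)$ converge in probability to positive constants. Then*

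$$\liminf\ \mathbb P\Big(\hat\beta^--1.96\frac{\hat s^-}{\sqrt T}\le\beta_{NT}\le\hat\beta^++1.96\frac{\hat s^+}{\sqrt T}\Big)\ge0.95 .$$

**Proof:** In Appendix C.

The variance condition allows serial dependence, but it may fail when prices have a unit root.

## 5 Numerical Illustration

Take three sectors with $\sigma_s=4$ and $\theta=(4/15,\,4/9,\,2/3)$, so that $e=(1.25,\,1.5,\,2)$. Start from equal shares, where $m=1.583$, and move 15 percent of the observed workforce into sector 2. Table 1 evaluates Corollary 2. Its entries come from the formulas and involve no simulation.

**Table 1: Bounds on the Collider Bias**

| Source of the workers | $m^\tau$ | Share of outcome range | Conditional standard deviations |
|---|---|---|---|
| Sector 1 | 1.621 | 0.0059 | 0.0117 |
| Sector 3 | 1.508 | 0.0121 | 0.0243 |
| Two thirds from sector 1, one third from sector 3 | 1.583 | 0 | 0 |

For any reallocation among these sectors, the bias is at most $\tanh(\tfrac14\ln1.6)=0.117$ of the outcome range. The bounds are of first order in the number of workers moved, as a smooth causal effect would be. Studying smaller reallocations therefore does not make the bias relatively smaller.

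## 6 Conclusion

In the price-exposure model, the bias from controlling for the local wage has a known form. A researcher who observes sectoral prices and employment can (i) recover productivity from labor demand, (ii) condition on it and on the wage, total observed employment and the demand elasticity, and (iii) report the bounds of Theorem 2 when the reallocation of interest changes that elasticity.

The results have limits. They rely on equation (1) with known elasticities and accurately measured employment. They do not address migration between regions or co-movement with unobserved prices. Sharpness and non-identification refer to unrestricted potential outcomes, so under a linear outcome model the bounds remain valid but may be improvable. The confidence intervals require a known price density and a long panel.

## Appendix A: Labor Model Derivation

**Proof of Proposition 1.** Each $p$ gives one equilibrium $(w,x)$ with $R(w)>0$. Conversely, (3) with $\ell=R(w)$ gives the only price vector with that equilibrium. The map $(w,x)\mapsto p$ is therefore a bijection onto $\mathbb R^K$.

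Away from the kinks of $R$, differentiating (3) gives

$$b_sx_s\,dp_s=x_s(\epsilon+e_s)\,dw+dx_s .$$

The right sides sum to $(\epsilon+m)\,dw$. Replacing the last equation by this sum makes the system triangular, so the absolute Jacobian is $(\epsilon+m)/\prod_sb_sx_s>0$.

There are countably many kinks. Each corresponds to the null set $\{p:D(p,w)=R(w)\}$. A change of variables on the remaining pieces gives (4). ∎

## Appendix B: Other Proofs

### B.1 Proposition 2 and Theorem 1

Let $\nu(dw,d\ell)=dw\,\mathbb P(R_U(w)\in d\ell)$ on $\{\ell>0\}$. To obtain a jointly measurable $\Pi$, condition $U$ on $(\tilde w,R_U(\tilde w))$ for an independent normal variable $\tilde w$. By Proposition 1 and Fubini's theorem, the joint law of $(U,O)$ is

$$g(o)\,[\epsilon_U(w)+m(x)]\;\Pi(dU\mid w,\ell)\,\nu(dw,d\ell)\,dx .$$

Its mass is one and $g>0$, so $\bar\epsilon$ is finite $\nu$-almost everywhere. Normalizing gives (5).

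The law of $O$ is equivalent to $\nu\otimes dx$, and reallocations preserve the null sets of this measure. Conditional expectations given $O$ can therefore be evaluated at $O^\tau$.

By (5), $\mathbb P(\cdot\mid O)$ is a function of $(w,\ell,m)$. Any wage control that determines this triple is thus valid.

Conversely, suppose $(w,C)$ is valid. Then $\mathbb P(\cdot\mid O)$ is almost surely a function of $(w,C)$, and so is $\ell=\int R_U(w)\,\mathbb P(dU\mid O)$. The same is true of

$$\int\frac{\mathbb P(dU\mid O)}{1+\epsilon_U(w)}=\frac{1+(m-1)\chi}{\bar\epsilon+m},\qquad \chi(w,\ell)=\int\frac{\Pi(dU\mid w,\ell)}{1+\epsilon_U(w)} .$$

The derivative of this expression in $m$ has the sign of $\chi(1+\bar\epsilon)-1$. When supply curves cross, Jensen's inequality makes it strictly positive. Hence $(w,C)$ also determines $m$. ∎

### B.2 Proposition 3

Let $V^\tau=m^\tau/(m^\tau+\epsilon)$. By (5), the density of $\mathbb P(\cdot\mid o)$ with respect to $\mathbb P(\cdot\mid o^\tau)$ is

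$$r=\frac{\epsilon+m}{\epsilon+m^\tau}\cdot\frac{\bar\epsilon+m^\tau}{\bar\epsilon+m}=\frac{\alpha}{\alpha^\tau}V^\tau+\frac{1-\alpha}{1-\alpha^\tau}(1-V^\tau)=1+k\,(V^\tau-\alpha^\tau). \tag{9}$$

Put $\Gamma=\max_se_s/\min_se_s$. The numbers $\alpha/\alpha^\tau$ and $(1-\alpha)/(1-\alpha^\tau)$ lie on opposite sides of one and have ratio $m/m^\tau$. Hence $r\in[1/\Gamma,\Gamma]$.

With $\mu_1(o)=\mathbb E[\,|Y|\mid O=o]$, it follows that $y_U(O^\tau)$ is integrable exactly when $\mu_1(O^\tau)$ is. This is a property of the observed distribution alone.

Multiply (9) by $y_U(o^\tau)$ and integrate against $\mathbb P(\cdot\mid o^\tau)$. This gives (7), together with the bound

$$|k(o)c(o^\tau)|\le\Gamma\mu_1(o^\tau). \tag{10}$$

Averaging (7) over $O$ gives the formula for $\beta(\tau)$. ∎

### B.3 Theorem 2

**Step 1: The mean elasticity is identified.** Under Assumption 3, $\nu$ has density $F_\ell$. For a rectangle $A=[w_0,w_1]\times[\ell_0,\ell_1]$ with $\ell_0>0$, the substitution $\ell=R_U(w)$ gives

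$$\int_A\ell\bar\epsilon\,d\nu=\mathbb E\int\mathbb 1_A(w,R_U(w))R_U'(w)\,dw=\int_{\ell_0}^{\ell_1}[F(w_0,\ell)-F(w_1,\ell)]\,d\ell .$$

Hence $\ell\bar\epsilon F_\ell=-F_w$ almost everywhere. All observationally equivalent populations therefore share $\alpha$ and $k$.

**Step 2: The bounds are valid.** Condition on $O=o$. Since $0\le V\le1$, we have $\mathbb E[(Y-h)V]\le\mathbb E(Y-h)_+$ for every $h$. Taking $h=Q(1-\alpha)$ gives $\mathbb E[YV]\le\int_{1-\alpha}^1Q$. The same argument applied to $-Y$ gives $\mathbb E[YV]\ge\int_0^\alpha Q$. Therefore

$$-G(\alpha\mid o)\le c(o)\le G(1-\alpha\mid o). \tag{11}$$

With Proposition 3, this yields the bounds. The identified set is convex, because both $\beta(\tau)$ and the law of $(O,Y)$ are linear in the distribution of types.

**Step 3: Outcomes can be reassigned.** Take any population of admissible supply curves with the observed $F$. By (8), it generates the observed law of $O$. Add an independent uniform variable $\zeta$ to the type, and define the randomized rank

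$$\xi(U,o)=\mathbb P(V<v\mid O=o)+\zeta\,\mathbb P(V=v\mid O=o),\qquad v=\frac{m(x)}{m(x)+\epsilon_U(w)} .$$

This rank is uniform given $O=o$. At each $o$, set $y_U(o)$ equal to either $Q(\xi\mid o)$ or $Q(1-\xi\mid o)$. Values off a type's supply curve are irrelevant. Any measurable choice between the two options reproduces the law of $(O,Y)$.

If $Q_V$ denotes the conditional quantile function of $V$, the two options give the covariances

$$c_\uparrow(o)=\int_0^1[Q(u)-\mu]\,Q_V(u)\,du,\qquad c_\downarrow(o)=\int_0^1[Q(1-u)-\mu]\,Q_V(u)\,du .$$

Because $\tau$ is injective, the choice at $o^\tau$ can depend on the sign of $k(o)$. The identified set therefore contains both

$$\beta^W+\mathbb E[k^+c_\uparrow(O^\tau)-k^-c_\downarrow(O^\tau)]\quad\text{and}\quad\beta^W+\mathbb E[k^+c_\downarrow(O^\tau)-k^-c_\uparrow(O^\tau)]. \tag{12}$$

**Step 4: Supply curves with extreme elasticities.** This step constructs populations with the same $F$ in which $V$ is nearly binary.

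Let $q(w,u)$ be the $u$-quantile of $R_U(w)$. It is nondecreasing in $w$ and positive for large $w$. It is also continuous in $w$, because the law of $R_U(w)$ is weakly continuous in $w$ and its distribution function increases strictly on $[0,\infty)$.

The map $(w,\ell)\mapsto(w,F(w,\ell))$ is a $C^1$ diffeomorphism onto the open set $\Omega=\{q>0\}$. On $\Omega$, put $\omega(w,u)=-F_w(w,q(w,u))>0$. For a path $u(w)$ in $\Omega$, implicit differentiation shows that the curve $w\mapsto q(w,u(w))$ has elasticity

$$\bar\epsilon\,\big(1+u'(w)/\omega\big). \tag{13}$$

Fix $\delta\in(0,1/2)$. The observed law of $(w,F(w,\ell))$ is absolutely continuous on $\Omega$, and $\omega$ is continuous. We can therefore choose finitely many compact rectangles in $\Omega$, with disjoint interiors and total probability at least $1-\delta$, on each of which $\omega_0\le\omega\le(1+\delta)\omega_0$ for some $\omega_0>0$.

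Divide each rectangle into congruent cells of width $d_w$ and height $d_u$ such that

$$(1-\delta)\omega_0<\frac{d_u}{(1-\delta)d_w}<\omega_0 .$$

This is possible because the ratio of columns to rows can be any positive rational number.

A new type consists of a uniform height $u\in(0,1)$ and an independent direction, which is "up" with probability $\delta$. Its path stays at height $u$ outside the cells. On entering a cell, it starts in its assigned direction and bounces between the top and bottom edges. It descends at speed $d_u/((1-\delta)d_w)$ and ascends at speed $d_u/(\delta d_w)$. A full cycle takes exactly $d_w$, so the path leaves the cell at height $u$. The finitely many heights on cell edges form a null set and can be discarded.

Among the paths that enter a cell, the starting phase is uniform over the cycle. The phase is then uniform at every $w$ in the cell. So the height is uniform on the cell's vertical range, and the direction is independent of the height and is "up" with probability $\delta$.

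It follows that $u(w)$ is uniform on $(0,1)$ for every $w$. The curves $\tilde R(w)=q(w,u(w))$ therefore have exactly the observed $F$. They are continuous and have finitely many new kinks. By (13), their elasticity is positive wherever they are positive, so they are admissible.

Inside a cell, (13) also gives

$$\epsilon\le2\delta\,\bar\epsilon\ \text{ when descending},\qquad \epsilon\ge\frac{(1-\delta)^2}{\delta(1+\delta)}\,\bar\epsilon\ \text{ when ascending}. \tag{14}$$

**Step 5: The endpoints are approached.** Take $\delta=2^{-n}$ for $n\ge2$. By the Borel–Cantelli lemma, almost every $(w,\ell)$ corresponds to the interior of a cell for all large $n$. At such a point, (14) shows that the two possible values of $V$ tend to one and zero, while its conditional mean remains $\alpha$.

Thus $Q_V(u)\to\mathbb 1\{u>1-\alpha\}$ for almost every $u$. Consequently $c_\uparrow\to G(1-\alpha)$ and $c_\downarrow\to-G(\alpha)$. By (10) and dominated convergence, the values in (12) tend to $\beta^W+\overline B$ and $\beta^W-\underline B$. This proves (i).

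**Step 6: Point identification.** If $\tau$ preserves $m$, then $k=0$ in every population and $\beta=\beta^W$. Otherwise $m^\tau\ne m$ on an open subset of $\Delta$, so $k\ne0$ with positive probability.

If Assumption 3 holds, nondegeneracy of $Y$ gives $G(t\mid o)>0$ for $0<t<1$. The interval in (i) then has positive length.

If supply curves cross, apply Step 3 to the true population of curves. Both $Q$ and $Q_V$ are monotone and nonconstant, so $c_\uparrow>0>c_\downarrow$. The two values in (12) differ by $\mathbb E[\,|k|\,(c_\uparrow-c_\downarrow)(O^\tau)]>0$, although both populations have the true distribution of $R_U$. ∎

### B.4 Corollaries 1 and 2

I first check that (6) is a reallocation. It maps $\Delta$ into itself because $|\tau_s(x)-x_s|<x_s$. Along a chord parallel to $d$, its derivative equals its Jacobian determinant, $1+\sum_sd_s\prod_{j\ne s}x_j$. This is positive because $\sum_s\prod_{j\ne s}x_j\le(\sum_sx_s)^{K-1}=1$. The map also fixes the endpoints of each chord, so it is a diffeomorphism.

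By Theorem 2(ii), point identification requires every displacement $d=\tau(x)-x$ to satisfy $\sum_sd_s=\sum_se_sd_s=0$. Conversely, any nonzero solution can be rescaled and used in (6).

There is no nonzero solution when $K=2$ and $e_1\ne e_2$, and there is always one when $K\ge3$. A solution with $d_q>0$ and $d_s\le0$ for $s\ne q$ exists exactly when $e_q$ is a convex combination of the other elasticities. This proves Corollary 1.

For Corollary 2, note that $\mathbb V(V\mid O=o^\tau)\le\alpha^\tau(1-\alpha^\tau)$. By the Cauchy–Schwarz inequality, the absolute bias is at most $\mathrm{sd}(Y\mid O=o^\tau)$ times

$$\frac{|\alpha-\alpha^\tau|}{\sqrt{\alpha^\tau(1-\alpha^\tau)}}=\frac{\sqrt{\bar\epsilon}\,|m-m^\tau|}{(m+\bar\epsilon)\sqrt{m^\tau}}\le\frac{|m-m^\tau|}{2\sqrt{mm^\tau}}=\sinh(\rho/2).$$

If $Y\in[0,1]$, then $G(t)=t\int_t^1Q-(1-t)\int_0^tQ\le t(1-t)$, so (11) bounds the bias by $|\alpha-\alpha^\tau|$. This difference is largest at $\bar\epsilon=\sqrt{mm^\tau}$, where it equals $\tanh(\rho/4)$. ∎

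### B.5 Theorem 3

**Part (i).** Since $S_U+J$ is positive definite, the equilibrium is unique. Complete $D$ to linear coordinates $(D,z)$ for $\pi$, with $z\in\mathbb R^{K-M}$. For a given type, $p\mapsto(w,z)$ is one-to-one, with inverse

$$b_sp_s=\ln\big(\pi_s(R_U(w),z)/a_s\big)+\eta_s^\top w$$

on the set where $\pi>0$.

Differentiating gives $b_s\pi_s\,dp_s=d\pi_s+\pi_s\eta_s^\top dw$. In the coordinates $(D,z)$, the first block of the right side is $(S_U+J)\,dw$. The second block is $dz$ plus a multiple of $dw$. The absolute Jacobian is therefore a constant times $\det(S_U+J)/\prod_sb_s\pi_s$. As in B.1,

$$\mathbb P(dU\mid O)\ \propto\ \det\big(S_U(w)+J\big)\,\Pi(dU\mid w,D), \tag{15}$$

which proves validity.

For necessity, take $R_U(w)=v+(I+\iota\iota^\top)w$, where $v\sim\mathcal N(0,I)$ and $\iota$ is independent and uniform on $\{0,1\}^M$. The equilibrium exists because it minimizes a strongly convex function, and $O$ has a positive density.

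A valid control determines the law (15), and hence $D=R_U(w)$. Under (15), the odds of $\iota$ against $0$ equal a known positive function of $(w,D)$ times

$$\frac{\det(I+J+\iota\iota^\top)}{\det(I+J)}=1+\iota^\top(I+J)^{-1}\iota .$$

Vectors $\iota$ with one or two nonzero entries reveal every entry of $(I+J)^{-1}$, and hence $J$.

**Part (ii).** Given $(w,D)$, the vector $z$ has a density, and $J$ is an affine function of $z$ with rank at most $M(M+1)/2$. If $K\ge\binom{M+2}2$, this rank is below $K-M$. Conditional also on $J$, the vector $z$ then has a density on an affine subspace of positive dimension, so $p$ is atomless.

If $K<\binom{M+2}2$, then $K\le M(M+3)/2$, which is the number of monomials of degree one or two in $M$ variables. These monomials are linearly independent functions. Hence some $K\times K$ minor of the matrix with columns $(\eta_s,\eta_s\eta_s^\top)$ is a nonzero polynomial in $\eta$. Outside its zero set, $(D,J)$ determines $\pi$, and $(w,\pi)$ determines $p$.

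**Part (iii).** A congruence transformation preserves semidefiniteness and determinant ratios. We may therefore take $\tilde J=I$ and $J=\mathrm{diag}(\gamma_j)$.

For $t\ge0$, the function $\det(S+\mathrm{diag}(t))$ is affine in each $t_j$ with nonnegative coefficients. Changing $t_j$ from $1$ to $\gamma_j$ thus multiplies it by a factor between $1$ and $\gamma_j$. By (15), the likelihood ratio $r$ between the two laws lies in an interval $[r_0,\Gamma_*r_0]$, where $\ln\Gamma_*=\sum_j|\ln\gamma_j|$.

The case $\Gamma_*=1$ is immediate. Otherwise, convexity and $\mathbb Er=1$ bound the total variation by

$$\mathbb E(r-1)_+\le\frac{(\Gamma_*r_0-1)(1-r_0)}{(\Gamma_*-1)r_0}\le\frac{\sqrt{\Gamma_*}-1}{\sqrt{\Gamma_*}+1}=\tanh\big(\tfrac14\ln\Gamma_*\big).\qquad∎$$

## Appendix C: Asymptotics

**Proof of Proposition 4.** Condition on $\mathcal G_t$, which fixes the type. Changing variables from $x$ to $\tau(x)$ in (4) gives, whenever $\varphi(O^\tau)$ is integrable,

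$$\mathbb E[\varphi(O^\tau)\mid\mathcal G_t]=\mathbb E\Big[\Lambda\,\frac{\epsilon+m(x^-)}{\epsilon+m(x)}\,\varphi(O)\,\Big|\,\mathcal G_t\Big]=\mathbb E\big[\Lambda\{1+(\gamma-1)V\}\varphi(O)\mid\mathcal G_t\big]. \tag{16}$$

The factor in braces lies between $1$ and $\gamma$. Taking $\varphi=y_U-h^\pm$ proves (i).

For (ii), condition on $O=o$ and write $h=h^+(o)$. If $\gamma\ge1$, then $\mathbb E(Y-h)_+=G(1-\alpha)+\alpha(\mu-h)$. The conditional mean of the maximum in $\psi^+$ is therefore

$$\{1+(\gamma-1)\alpha\}(\mu-h)+(\gamma-1)G(1-\alpha).$$

If $\gamma<1$, then $\mathbb E(h-Y)_+=G(\alpha)-\alpha(\mu-h)$, and the last term becomes $(1-\gamma)G(\alpha)$.

By (9), the ratio $(\gamma-1)/\{1+(\gamma-1)\alpha\}$ evaluated at $o^\tau$ equals $k(o)$. For functions of $O$ alone, averaging (16) over types replaces $V$ by $\alpha$. Together these facts give $\mathbb E\psi^+=\beta^W+\overline B$. Applying the argument to $-Y$ gives $\mathbb E\psi^-=\beta^W-\underline B$. ∎

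**Proof of Theorem 4.** Fix one sign and drop it from the notation. Let $\mu_t=\mathbb E[\bar\psi_t\mid\mathcal G_t]$ and $\xi_t=\bar\psi_t-\mu_t$, with time averages $\bar\mu$ and $\bar\xi$. Let $\sigma^2$ be the limiting variance. The $\xi_t$ are martingale differences with uniformly bounded fourth moments.

I use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). It states that the sum of a martingale difference array is asymptotically $\mathcal N(0,\sigma^2)$ if its summed conditional variances converge in probability to the constant $\sigma^2$ and the conditional Lindeberg condition holds. The fourth-moment bound implies the Lindeberg condition for $\xi_t/\sqrt T$. Hence $\sqrt T\,\bar\xi\to_d\mathcal N(0,\sigma^2)$.

Next,

$$\hat s^2=\frac1T\sum_t(\xi_t-\bar\xi)^2+\frac2T\sum_t\xi_t\mu_t-2\bar\xi\bar\mu+\frac1T\sum_t(\mu_t-\bar\mu)^2 .$$

Both $\xi_t^2-\mathbb E[\xi_t^2\mid\mathcal G_t]$ and $\xi_t\mu_t$ are martingale differences with bounded second moments, so their averages are $o_p(1)$. Also $\bar\xi=o_p(1)$ and $\bar\mu=O_p(1)$. Therefore $\hat s^2\ge\sigma^2+o_p(1)$.

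By Proposition 4, $\bar\mu^-\le\beta_{NT}\le\bar\mu^+$. The upper limit can thus fail only if $\sqrt T\,\bar\xi^+<-1.96\,\hat s^+$, and the lower limit only if $\sqrt T\,\bar\xi^->1.96\,\hat s^-$. Each event has limiting probability at most $0.025$. ∎
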